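# The Tractability Frontier for Unions of Graph Queries with Self-Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in all repairs of a database that may violate its primary keys. We study unions of conjunctive queries with self-joins and cycles, over relations that either have a single-attribute key (*keyed* relations) or are all-key (*links*). We require that, in each disjunct, the keyed atoms repeat no variable and have distinct variables as keys, and that link atoms contain only variables occurring at no non-key position. For every such union, we prove that $\mathsf{CERTAINTY}(q)$ is in **P** or **coNP**-complete, and the classification is effective. This was open even for a single disjunct without links. The main algorithmic step decides whether some repair avoids a family of small, strongly connected patterns that form a matroid inside each repair. As consequences, we classify the cycle queries with repeated relation names, and we obtain a dichotomy for all constant-free unions of conjunctive queries over one relation, of any arity, with a single-attribute key.

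## 1 Introduction

When several tuples share a primary key value, a *repair* keeps exactly one of them. A Boolean query is *certain* if it holds in all repairs [2]. For a fixed query $q$, deciding certainty is the problem $\mathsf{CERTAINTY}(q)$.

For example, let $M(\underline{x},y)$ record the mentor $y$ of employee $x$, and consider the facts

$$M(\underline{\text{Ann}},\text{Bob}),\ M(\underline{\text{Ann}},\text{Cy}),\ M(\underline{\text{Bob}},\text{Ann}),\ M(\underline{\text{Cy}},\text{Ann}),\ M(\underline{\text{Cy}},\text{Bob}).$$

The query $\exists x\exists y\,(M(\underline{x},y)\land M(\underline{y},x))$ is not certain. One repair avoids it by arranging the three employees in a longer cycle.

Wijsen [17] separated weak from strong attack cycles and showed that strong cycles make acyclic self-join-free queries intractable. He also solved in polynomial time the cycle queries $R_1(\underline{x_1},x_2),\dots,R_n(\underline{x_n},x_1)$ with distinct relation names. The self-join-free case was completed by Koutris and Wijsen [11].

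With self-joins, the frontier is known for paths [8], rooted trees [9], and queries with two atoms [15]. Koutris, Ouyang, and Wijsen [9] introduced the larger class GraphBCQ, which allows directed cycles, and left its tractability frontier open. Unions are a further obstacle, because classifying them entails classifying the conservative constraint satisfaction problems [7].

We treat self-joins, cycles, and unions together, for the following queries. A relation name is *keyed* if its first position is its primary key. It is a *link* if all its positions form the primary key. Each name is declared to be of one of these two kinds.

**Definition 1.** A *graph query* is a nonempty Boolean conjunctive query such that:

- **(G1)** the key of each keyed atom is a variable, and no variable occurs twice in that atom;
- **(G2)** distinct keyed atoms have distinct keys;
- **(G3)** link atoms contain only variables, none of which occurs at a non-key position of a keyed atom.

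The graph queries without link atoms form the class GraphBCQ. Link atoms may be joined with each other in any way.

**Theorem 1.** *For every finite union $q$ of graph queries, $\mathsf{CERTAINTY}(q)$ is in **P** or **coNP**-complete. An algorithm, given $q$, names a case that holds.*

Our contributions are as follows.

1. After a normalization, we identify four causes of **coNP**-hardness (Theorem 2). Three of them can arise in a union of two tractable queries (Example 1).
2. We give a polynomial-time algorithm for avoiding strongly connected patterns of bounded size, provided that they are the circuits of a matroid inside each repair (Theorem 3). No matroid on the whole database is required. This generalizes the algorithm for cycle queries in [17].
3. We show that, for unions of graph queries, there is no other cause of hardness (Theorem 4).
4. We classify the cycle queries with repeated names (Corollary 1). We also prove a dichotomy for all well-typed unions over schemas in which each relation has a single-attribute key of its own type, provided that the query mentions no constant of a key type (Corollary 2).

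Section 2 discusses related work, and Section 3 gives the normal form. Section 4 states the criterion. Sections 5 and 6 prove intractability and tractability. Section 7 derives the corollaries, and Section 8 concludes. Some proofs are in the Appendix.

## 2 More Related Work

The classification of rooted tree queries [9] relies on a total preorder on the atoms of a query. Our preorder $\preceq$ is a semantic counterpart of it, defined in the style of Myhill and Nerode. The reduction from the self-join-free version of a query, used in Lemma 1, appears in [9, 15]. Conjunctive queries over one binary relation were studied in [1].

Figueira et al. [6] showed that a two-atom query with a self-join can be as hard as bipartite matching. Padmanabha et al. [15] then classified all two-atom queries, with arbitrary keys, by distinguishing "forks" from "triangles". Our matroid condition extends that distinction to patterns of any size, and we borrow the word *fork*. Families of matroids on the transversals of a partition also occur in Bouchet's multimatroids [3], which satisfy an additional axiom.

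Connections with constraint satisfaction were established in [7, 13]. Unions of graph queries express every conservative constraint satisfaction problem. Indeed, a block of facts $C(\underline{v},d)$ lists the values allowed for $v$, and the disjunct $\{E(x_1,\dots,x_m),C(\underline{x_1},d_1),\dots,C(\underline{x_m},d_m)\}$ forbids one tuple of values for the constraint $E$.

We use two results on the logic MMSNP. Its sentences say that the elements of a finite structure can be colored so as to avoid homomorphic images of finitely many colored patterns.

- Every MMSNP problem is in **P** or **NP**-complete, and the classification is effective. This follows from the translation to finite-domain constraint satisfaction [5, 12] and the dichotomy of Bulatov and Zhuk [4, 18].
- Containment between MMSNP sentences is decidable [5].

## 3 Preliminaries

**Uncertain databases.** A *database* is a finite set of facts. Two facts are *key-equal* if they have the same relation name and primary key value. A *block* is a maximal set of key-equal facts, so a link fact is always alone in its block. A database is *consistent* if its blocks are singletons. A *repair* selects one fact from each block. It is *falsifying* if it does not satisfy the query at hand. Guessing a falsifying repair shows that $\mathsf{CERTAINTY}(q)$ is in **coNP**.

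The constants occurring in $q$ are *named*. All other constants, and all variables, are *unnamed elements*. Thus a set of atoms can be read as a database. A *copy* of a database replaces its unnamed elements with new ones. We write $X+A$ and $X-A$ for insertion and deletion.

A keyed fact $A$ *points to* a keyed fact $B$ if the key of $B$ occurs at a non-key position of $A$. Paths and reachability refer to this relation. A nonempty set of keyed facts is *strongly connected* if it contains a nonempty path from each member to each member.

**Trees.** Let $R$ be keyed. An *$R$-tree* is either empty or built as follows. Its *root* is an $R$-fact with an unnamed key, in which no unnamed element occurs twice. For each unnamed non-key element $b$ of the root and each keyed name $S$, an $S$-tree with root key $b$ is attached, on otherwise new elements.

A *slot* is a pair $(R,a)$ with $R$ keyed and $a$ unnamed. It is *empty* in a database that has no $R$-fact with key $a$. To *hang* an $R$-tree at $(R,a)$ is to add a copy of it with root key $a$.

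**Definition 2.** A graph query is *rooted* if it has one of three forms.

- A *tree query* is a tree.
- A *link query* is a connected set of link atoms, its *head*, with trees hung at some of its variables.
- A *knot query* is a strongly connected set of keyed atoms, its *head*, with trees hung at some variables that are not keys of the head.

By (G1), the head of a knot query has at least two atoms.

We may assume that each disjunct of $q$ is a core and that there is no homomorphism between distinct disjuncts. *Components*, like connectedness above, are defined through shared variables.

**Lemma 1.** *If some component of a disjunct is not rooted, then $\mathsf{CERTAINTY}(q)$ is **coNP**-hard.*

A database is *admissible* if named constants occur in it only at non-key positions. For a finite set $Q$ of rooted queries, read as a union, let $\mathsf{CERT}(Q)$ be the certainty problem on admissible databases.

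**Lemma 2.** *If all components are rooted, one can compute finite sets $Q_1,\dots,Q_m$ of rooted queries with the following properties.*

1. *Each $\mathsf{CERT}(Q_i)$ reduces to $\mathsf{CERTAINTY}(q)$.*
2. *If every $\mathsf{CERT}(Q_i)$ is in **P**, then so is $\mathsf{CERTAINTY}(q)$.*
3. *An admissible database satisfying $Q_i$ satisfies one of its members by a valuation that uses no named constant.*

In Sections 4–6, $Q$ is one of these sets, and $k$ bounds the number of atoms in its members. Databases are admissible. Homomorphisms fix named constants and send unnamed elements to unnamed elements.

## 4 Labels and Circuits

A *context* $K$ is a consistent database with a distinguished empty slot, its *hole*. We write $K[T]$ for the result of hanging $T$ there. The context is *indirect* if the element of its hole occurs in no link fact. A tree is *fatal* if it satisfies $Q$.

**Definition 3.** For $R$-trees $T,T'$, write $T\sqsubseteq T'$ if $K[T]\models Q$ implies $K[T']\models Q$ for every context $K$. Write $T\preceq T'$ if this holds for every indirect context.

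A *class* is an equivalence class of $\sqsubseteq$. A *grade* is an equivalence class of $\preceq$. We write $T\equiv T'$ for trees of the same grade, and $\prec$ for the strict part of $\preceq$.

**Lemma 3.**

1. *A root-preserving homomorphism from $T$ to $T'$ implies $T\sqsubseteq T'$, which implies $T\preceq T'$. In both preorders, the empty tree is least, and the fatal trees are equivalent and strictly above all others.*
2. *Replacing a proper subtree with a $\preceq$-larger one yields a $\sqsubseteq$-larger tree.*
3. *Nonfatal trees that agree on their first $k$ levels are in the same class. There are finitely many classes, and both preorders are computable.*

A *labelling* $\ell$ assigns a nonfatal $R$-tree to each slot $(R,a)$. Labellings are compared slot by slot. For a keyed fact $A$, we write $\ell(A)$ for the label of its slot.

The tree $A[\ell]$ is obtained from $A$ by giving each occurrence of an unnamed element a new name. Below each non-key occurrence of an unnamed $b$, we hang $\ell(S,b)$ for every keyed $S$. The labelling is *valid* for a database if $A[\ell]\preceq\ell(A)$ for all its keyed facts. It is *exact* if $A[\ell]\equiv\ell(A)$ for all of them. Slots inside a hung tree are always labelled by its own subtrees.

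For a consistent database $\mathbf r$, let $\ell^0$ be empty everywhere. Let $\ell^{j+1}$ put $A[\ell^j]$ at the slot of each keyed $A\in\mathbf r$, and the empty tree elsewhere. The *unfolding* of $\mathbf r$ is $\ell_{\mathbf r}=\ell^k$.

**Definition 4.** Let $p\in Q$ be a knot query, and let $h$ be a homomorphism from its head into a consistent set $X$. We call $h$ *active* under $\ell$ if $T\preceq\ell(R,h(y))$ for every $R$-tree $T$ that $p$ hangs at a head variable $y$.

The set $X$ is *dependent* if it admits an active homomorphism, and *independent* otherwise. A *circuit* is a minimal dependent set.

Circuits are images of heads, so they are strongly connected and have at most $k$ facts. Dependence is preserved by increasing labels and by label-preserving homomorphisms.

Let $X[\ell]$ be $X$ with the label hung at every empty slot of its unnamed elements.

**Lemma 4.** *Let $\mathbf r$ be consistent.*

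1. *If $\ell$ is valid for $\mathbf r$, then $\mathbf r$ satisfies no tree query of $Q$, $\ell_{\mathbf r}\preceq\ell$, and $\ell_{\mathbf r}(A)\sqsubseteq A[\ell]$ for each keyed $A\in\mathbf r$. If $\mathbf r$ is also independent, it satisfies no knot query of $Q$.*
2. *Suppose $\mathbf r$ satisfies no tree query of $Q$. Then $\ell_{\mathbf r}$ is a labelling, and $A[\ell_{\mathbf r}]$ is in the class of $\ell_{\mathbf r}(A)$ for each keyed $A\in\mathbf r$. If $\mathbf r$ is dependent under $\ell_{\mathbf r}$, then $\mathbf r\models Q$. It satisfies a link query of $Q$ if and only if $\Lambda[\ell_{\mathbf r}]\models Q$, where $\Lambda$ is its set of link facts.*
3. *If $\ell$ is exact for a database $X$ of keyed facts, then $X[\ell]$ has a falsifying repair if and only if $X$ has an independent repair.*
4. *Suppose $\mathbf r\not\models Q$. Let $O$ be consistent, and suppose the elements it shares with $\mathbf r$ occur in $O$ only at non-key positions. Then $\mathbf r\cup O\models Q$ if and only if $O$ satisfies $Q$ after the trees of $\ell_{\mathbf r}$ are hung at the shared unnamed elements.*

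For a homomorphism $h$, the labelling $\ell h$ gives the slot $(R,x)$ the label $\ell(R,h(x))$. Note that $F[\ell h]=h(F)[\ell]$. A knot query $p\in Q$ is *essential* if it satisfies no tree query of $Q$ and its head is a circuit under $\ell_p$.

**Lemma 5.** *Let $C$ be a circuit under a labelling $\ell$ valid for $C$. There are an essential $p$ with head $H$ and an active homomorphism $h$ from $H$ onto $C$, such that $H$ is a circuit under $\ell h$ and $\ell_p\preceq\ell h$.*

A tree is *dangerous* if it is in the class of $A[\ell]$ for some fact $A$ of some circuit under a valid labelling $\ell$.

**Link structures.** A *link structure* consists of a set $V$ of unnamed elements, link facts over $V$, and one keyed name $R_v$ for each $v\in V$. A *solution* assigns a nonfatal $R_v$-tree to each $v$, so that the link facts with these trees hung falsify $Q$. Replacing a tree with a $\sqsubseteq$-smaller one preserves solutions.

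The problem $\mathsf{LINK}(Q)$ asks for a solution, given a list of permitted classes for each element. It is an MMSNP problem. The colors are representatives of the classes, the lists are unary input relations, and the link queries of $Q$ determine the forbidden patterns.

Given solutions $a,b$ of one link structure, a *wish* at $v$ asks for $T'$ rather than $T$, where $\{T,T'\}=\{a(v),b(v)\}$. It is an *order wish* if $T\not\preceq T'$. It is a *knot wish* if $T\equiv T'$ and $T$ is dangerous.

**Definition 5.**

- $Q$ is *mergeable* if the following holds for all solutions $a,b$ of a link structure and every set of knot wishes at distinct elements. Some solution $c$, with $c(v)\in\{a(v),b(v)\}$ for all $v$, fulfills these wishes and all order wishes.
- $Q$ is *rigid* if it has no *leak*. A leak consists of an essential $p$ with head $H$, a set $\emptyset\ne S\subsetneq H$, and a labelling $\ell$, such that $\ell\succ\ell_p$ on the slots of $S$, $\ell\equiv\ell_p$ elsewhere, $\ell$ is valid for $H-S$, and $H-S$ is independent under $\ell$.
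- $Q$ is *matroidal* if $(C_1\cup C_2)-A$ is dependent whenever $C_1\ne C_2$ are circuits of a consistent set under a valid labelling and $A\in C_1\cap C_2$.

The last condition is the circuit elimination axiom for matroids [14]. Mergeability implies that $\preceq$ is total on $R$-trees for each $R$: two incomparable trees give contradictory order wishes on a one-element structure without link facts.

**Example 1.** Let $p=\{R(\underline x,y,\mathsf a),S(\underline y,x)\}$, and let $\mathsf a,\mathsf b$ be constants. Consider the union of $p$ with one more query.

- With $\{R(\underline x,y,\mathsf a),S'(\underline y,x)\}$, it is not matroidal. Two circuits can share their $R$-fact, and deleting that fact destroys both.
- With $\{P(\underline u,x),R(\underline x,y,\mathsf b)\}$, it is not rigid. The $R$-slot of $p$ can be raised to a $\mathsf b$-fact without affecting the $S$-slot. Adding the third disjunct $\{S(\underline u,x),R(\underline x,y,\mathsf b)\}$ removes this leak.
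- With $\{E(x,x'),R(\underline x,y,\mathsf b),R(\underline{x'},y',\mathsf b)\}$, where $E$ is a link, it is not mergeable. Either end of an $E$-fact can prefer $\mathsf b$ to the dangerous $\mathsf a$, but they cannot both do so.

**Lemma 6.** *Let $Q$ be rigid, and let $C,\ell,p,H,h$ be as in Lemma 5.*

1. *We have $\ell_p(F)\equiv\ell(h(F))$ for all $F\in H$, and $\ell$ is exact for $C$.*
2. *Let $\ell'\succeq\ell$ be a labelling, and put $C_0=\{A\in C\mid\ell'(A)\equiv\ell(A)\}$. If $C_0$ is nonempty and $\ell'$ is valid for it, then $C_0$ is dependent under $\ell'$.*

## 5 Intractability

**Theorem 2.** *$\mathsf{CERT}(Q)$ is **coNP**-hard if $\mathsf{LINK}(Q)$ is **NP**-complete, or if $Q$ is not mergeable, not rigid, or not matroidal.*

We need two preparations. Call a CNF formula *sparse* if:

- its clauses have types 1, 2, and 3;
- clauses of type 1 are positive, and the others are negative;
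- each variable has at most one occurrence of each type;
- its variable–clause incidence graph has no cycle of length at most $k$.

Satisfiability of sparse formulas is **NP**-hard, by the usual copying argument [16]. Replace each variable $u$ of a 3-CNF formula with a long ring $x_1,\dots,x_{2N}$. Add the clauses $x_{2i-1}\lor x_{2i}$ of type 1 and $\neg x_{2i}\lor\neg x_{2i+1}$ of type 2, with cyclic indices. They force the even variables to have one value and the odd variables the opposite value. The original clauses get type 3. In them, write $u$ as a negated odd variable and $\neg u$ as a negated even variable, using ring positions more than $k$ apart.

**Lemma 7.** *Let $T\not\preceq T'$ be nonfatal $R$-trees, and let $m\ge1$. There is a database of size $O(m)$, an "observer", with $m$ empty $R$-slots whose elements occur only at non-key positions, such that:*

1. *if every such slot receives a tree $\succeq T$, then every repair satisfies $Q$;*
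2. *if each receives a tree $\preceq T$ or $\preceq T'$, and at least one receives a tree $\preceq T'$, then some repair falsifies $Q$.*

**Proof.** Call an indirect context $K$ *separating* if $K[T]\models Q$ and $K[T']\not\models Q$. Take one, $K_0$, and a homomorphism from some $p\in Q$ into $K_0[T]$.

Consider the atoms of $p$ sent to the root of $T$. Each starts a subtree whose root key also occurs at a non-key position of $p$, and these subtrees are disjoint. Replacing all of them with $T$ gives a database satisfying $Q$. Replacing all with $T'$ gives a database that maps into $K_0[T']$, and so falsifies $Q$. Switching them one at a time produces a separating context $K$ obtained from $p$ by replacing subtrees. Let $y$ be the element of its hole.

If $p$ is not a knot query, then $y$ occurs in exactly one fact. Replace that fact with $m$ versions that differ only in $y$. This is the observer.

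Otherwise $K$ has no link facts. Define the *spine* of a context as the set of facts that contain $y$ or reach a fact containing $y$. In $K$, the element $y$ is the key of no fact, and the key of a spine fact is the key of no other fact. Among the separating contexts with these properties and without link facts, choose $K$ with a smallest spine. The spine is nonempty, because $T$ is nonfatal.

Take a spine fact $A$, with key $z$. Obtain $K'$ from $K$ by replacing $A$ with the tree $\ell_{K[T']}(A)$. Then $K'[T']$ maps into $K[T']$, so it falsifies $Q$. Since $K'$ has a smaller spine, $K'[T]$ also falsifies $Q$.

The observer consists of $m$ copies of $K$ glued at $z$. A repair selects the fact $A$ of one copy, and hence contains that whole copy. This proves (1). For (2), it suffices to consider holes filled with $T$ or $T'$. Select a copy holding $T'$. By Lemma 4(4), every other copy behaves as $K'[T]$ or $K'[T']$, so the repair is falsifying. □

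**Proof of Theorem 2.** Represent each class by a nonempty tree whenever possible. To *realize* a link structure with nonempty lists, hang all trees of the list of $v$ at $(R_v,v)$, so that their roots form a block. If the list contains the empty tree, hang nothing. The resulting database has a falsifying repair exactly when the structure has a solution within the lists. This settles the case of $\mathsf{LINK}(Q)$. The other cases take four sublemmas.

**Sublemma 1.** *Suppose $Q$ is not mergeable. If $Q$ is rigid, or if the failure involves only order wishes, then $\mathsf{CERT}(Q)$ is **coNP**-hard.*

*Proof.* Take solutions $a,b$ and a set of wishes witnessing the failure. Give each $v$ the list $\{a(v),b(v)\}$. If this list contains the empty tree, no wish asks for its other member, and we shrink it to the empty tree.

Each wish can be fulfilled by itself. Take a minimal unfulfillable set of wishes, and impose all but two by shrinking lists. There remain a wish at $v$ and a wish at $v'$, each fulfillable, but not together. If $v=v'$, both are order wishes.

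Glue two copies of this structure at $v$. Terminal 1 is the wish at $v$. Terminals 2 and 3 are the wishes at the two copies of $v'$. Using the same solution in both copies gives a solution, since the glued structure then maps onto one copy. Hence terminal 1 can be fulfilled, and terminals 2 and 3 can be fulfilled together. Terminal 1 cannot be fulfilled together with either of the others.

Given a sparse formula, realize one such gadget for each variable. For each clause of type $i$, we enforce terminal $i$ in at least one of its variables. Suppose this terminal asks for $T'$ rather than $T$.

For an order wish, attach the observer of Lemma 7.

For a knot wish, Lemmas 5 and 6 give an essential $p$ and a head atom $F$ with $F[\ell_p]\sqsubseteq T$ and $\ell_p(F)\equiv T'$. Let $G$ be another head atom. At each terminal of the clause, replace the alternative $T$ with a copy of $p$, identifying the key of $F$ with the terminal's element. Glue these copies at the key of $G$.

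A repair selecting both $F$ and $G$ in one copy contains $p$. So every falsifying repair selects $T'$ at some terminal. Conversely, if some terminal selects $T'$, select $G$ in its copy. Every strongly connected set then lies within one copy and misses $F$ or $G$, so it is independent under the exact labelling $\ell_p$. By Lemma 4(1), these facts satisfy no tree or knot query, and the terminals selecting $F$ have unfoldings $\sqsubseteq T$.

A falsifying repair therefore yields a satisfying assignment, in which a variable is true exactly when its terminal 1 is fulfilled. Conversely, a satisfying assignment determines solutions of the gadgets, and Lemma 4(2, 4) turns these into a falsifying repair. ⊣

**Sublemma 2.** *If $\preceq$ is total and $Q$ is not rigid, then $\mathsf{CERT}(Q)$ is **coNP**-hard.*

*Proof.* Choose a leak $(p,S,\ell)$ with $|S|$ minimum, and let $H$ be the head of $p$. Lowering labels if necessary, assume that on the slots of $S$, the grade of $\ell$ is the next one above that of $\ell_p$. Fix $F\in S$ and $G\in H-S$.

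We reduce from 3-SAT. For each occurrence of a literal, take a copy of $p$, and hang $\ell(A)$ as an alternative to each $A\in S$. Glue the copies belonging to one clause at the key of $G$. Then add two kinds of observers.

- At each slot of $H-S$, an observer with $m=1$ accepts the grade of $\ell_p$ and rejects the next grade, if there is a next nonfatal grade.
- For each pair of complementary occurrences, an observer with $m=2$ reads their $F$-slots, with $T'=\ell_p(F)$ and $T=\ell(F)$.

Suppose the formula is satisfiable. In each clause, select the fact $G$ of one true literal. Select the alternative trees in that copy, and the original facts in the other copies. Label the selected copy by $\ell$ and the others by $\ell_p$. This is valid. A strongly connected set lies in $H-S$ in a selected copy, or in $H-G$ in another copy, so it is independent. By Lemmas 4 and 7, these choices extend to a falsifying repair.

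Conversely, let $\mathbf t$ be a falsifying repair, and consider a copy whose $G$ is selected. Induction on the depth of unfolding gives $\ell_{\mathbf t}\succeq\ell_p$ in this copy. Let $S'$ consist of the head atoms at whose slots the inequality is strict. The observers of the first kind give $S'\subseteq S$.

The set $S'$ contains every unselected head atom, and there is one because $\mathbf t\not\models p$. Thus $H-S'\subseteq\mathbf t$, and Lemma 4(2) shows that $(p,S',\ell_{\mathbf t})$ is a leak. By minimality, $S'=S$, so $F\in S'$. The observers of the second kind now ensure that no two selected literals are complementary. ⊣

A *fork* consists of the following data, under one exact labelling:

- a database $X$ of keyed facts, with three distinct facts $e_1,e_2,e_3$, each alone in its block;
- for each $i$, a *wire* $H_i$, which is a copy of the head of a knot query and is a circuit, with two distinct facts $F_i,G_i\in H_i$.

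The fact $F_i$ must be key-equal to $e_i$, and all other unnamed elements of $H_i$ must be private to it. Finally, $Y=X\cup\bigcup_i(H_i-G_i)$ must have an independent repair containing $e_1$, and one containing both $e_2$ and $e_3$, but none containing $e_1$ together with $e_2$ or $e_3$.

**Sublemma 3.** *If a fork exists, then $\mathsf{CERT}(Q)$ is **coNP**-hard.*

*Proof.* Given a sparse formula, take a copy of $Y$ for each variable. For each clause of type $i$, add the facts $G_i$ of its variables and identify their keys. The labelling remains exact. By Lemma 4(3), it suffices to show that this database has an independent repair exactly when the formula is satisfiable.

An independent repair that selects a fact $G_i$ omits the corresponding $F_i$, and so selects $e_i$. Making a variable true exactly when its $e_1$ is selected therefore satisfies the formula.

Conversely, take a satisfying assignment. Use the repair of $Y$ containing $e_1$ for true variables, and the repair containing $e_2,e_3$ for false variables. In each clause, select the fact $G_i$ of a true literal.

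Suppose the result contains a circuit $C$. If $C$ contains no clause fact, it lies within one copy of $Y$, which is impossible. So $C$ contains the fact $G_i$ of a wire $H_i$ whose $F_i$ is unselected. As $H_i-F_i$ is independent, $C$ must leave this wire. It can leave only through the key of $F_i$, and return only through the key of $G_i$. The wires meeting $C$, viewed as edges of the incidence graph, therefore contain a cycle. There are at most $k$ of them, contradicting sparseness. ⊣

**Sublemma 4.** *If $Q$ is rigid but not matroidal, then a fork exists.*

*Proof.* Take circuits $C_1\ne C_2$ of a consistent set, and $e_1\in C_1\cap C_2$, such that $(C_1\cup C_2)-e_1$ is independent. The labelling is exact for both circuits, by Lemma 6.

Extend $C_1\cap C_2$ to a maximal independent subset $I$ of $C_1\cup C_2$. Choose $e_2\in C_1-I$ and $e_3\in C_2-I$, and put $X=I+e_2+e_3$. Then $X-e_1$ and $X-e_2-e_3$ are independent, whereas $X-e_2$ and $X-e_3$ are dependent.

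Lemma 5 provides labelled heads $H_i$, each with an atom $F_i$ that maps to $e_i$. Identify the key of $F_i$ with that of $e_i$; their labels agree. Now try to choose $G_1,G_2,G_3$ successively, so that

$$(X-e_1)\cup(H_1-G_1),\qquad I\cup(H_2-G_2),\qquad I\cup(H_2-G_2)\cup(H_3-G_3)$$

are independent. If this succeeds, we have a fork. Indeed, a wire whose $F_i$ is unselected cannot be entered from outside, so it contributes no circuit.

Suppose some step fails. Then we have an independent set $Z$ and a wire $H$, attached at the key of its fact $F$, such that $Z\cup(H-G)$ is dependent for every $G\in H-F$. The set $Z+F$ is independent, since $F$ lies on no cycle in it. Choose a maximal $M$ with $F\in M\subseteq H$ and $Z\cup M$ independent. There are two distinct facts $g,g'\in H-M$.

Define a new $X$ by attaching to $Z$, at the key of $F$, a copy of $M+g$ and a copy of $M+g+g'$. The two copies of $F$ form a block. Let $e_1$ be $g$ in the first copy, and let $e_2,e_3$ be $g,g'$ in the second.

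A repair containing $e_1$ and one of $e_2,e_3$ is dependent, whichever copy of $F$ it selects. After deleting $e_1$, selecting the first copy is independent. After deleting $e_2$ and $e_3$, selecting the second is independent.

Use new copies of $H$ as wires, with $F_i$ the copy of $g$ or $g'$, and with $G_i$ any other fact. The key of $e_i$ is the key of no other fact of $X$. Hence, in a repair, a strongly connected set meeting $H_i-G_i$ stays inside it, and is independent. This is a fork. ⊣

To conclude, if $\preceq$ is not total, Sublemma 1 applies with order wishes only. If it is total and $Q$ is not rigid, Sublemma 2 applies. If $Q$ is rigid, the remaining cases follow from Sublemmas 1, 3, and 4. □

## 6 Tractability

### 6.1 A Matroid Inside Every Repair

We use two standard facts about matroids [14]. First, adding one element to an independent set creates at most one circuit. Second, *strong elimination* holds: if $C,C'$ are circuits, $A\in C\cap C'$, and $B\in C-C'$, then some circuit in $(C\cup C')-A$ contains $B$.

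**Theorem 3.** *Fix the schema and $k$. Suppose we are given a database of keyed facts and a family $\mathcal C$ of consistent, strongly connected subsets of size at most $k$. Suppose that, in each repair, the members of $\mathcal C$ contained in it are the circuits of a matroid. Then one can decide in polynomial time whether some repair contains no member of $\mathcal C$.*

In this subsection, circuits are the members of $\mathcal C$. A database is *blocked* if it has no independent repair. A *witness* for a block $u$ of a database $D$ is an independent repair of $D-u$. Let $W(D)$ be the set of blocks having a witness. A block keeps its name when some of its facts are deleted.

**Lemma 8.** *Given a blocked $D$ and one witness, we can compute $W(D)$, with a witness for each member, in polynomial time. Moreover, the blocks of $W(D)$ form a blocked database.*

**Proof.** Extend the given witness to a repair $\mathbf s$. It has exactly one circuit. We maintain a database $E$ with $\mathbf s\subseteq E\subseteq D$, and a set $U$ of blocks, such that:

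- (i) $E$ agrees with $\mathbf s$ outside $U$;
- (ii) every circuit in $E$ lies within the blocks of $U$;
- (iii) for each $u\in U$, a witness $\mathbf s_u\subseteq E$ is known.

Initially $E=\mathbf s$, and $U$ consists of the blocks meeting its circuit.

Suppose a fact $A\in D-E$ belongs to a block $u\in U$. The repair $\mathbf r=\mathbf s_u+A$ has a unique circuit $C^*$, and $A\in C^*$. Let $C\subseteq E+A$ be any circuit with a fact $B$ outside $U$. By (ii), $A\in C$, and by (i), $B\in\mathbf r$. We construct a witness for the block of $B$.

Start with the repair $\mathbf t$ obtained by overwriting $\mathbf r$ with $C$. As long as some circuit of $\mathbf t-B$ contains a fact not in $\mathbf r$, replace that fact with the key-equal fact of $\mathbf r$. By strong elimination, $B$ stays on a circuit of $\mathbf t$. Each step brings $\mathbf t$ closer to $\mathbf r$.

At the end, the only possible circuit of $\mathbf t-B$ is $C^*$. Suppose it is present. A circuit of $\mathbf t$ through $B$ contains $A$, by (ii). Eliminating $A$ between that circuit and $C^*$ gives a circuit through $B$ inside $E$, contrary to (ii). So $\mathbf t-B$ is the required witness.

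Do this for all such $C$ and $B$. Then add $A$ to $E$, and the blocks of these facts $B$ to $U$. The invariants are preserved.

When no fact can be added, $E$ contains the blocks of $U$ in full. Any repair of those blocks, completed by $\mathbf s$, contains a circuit, and that circuit lies within $U$. Thus $U$ is blocked. No block outside $U$ can have a witness, so $U=W(D)$. □

For a consistent $\alpha\subseteq E$, let $E^\alpha$ be $E$ with each block meeting $\alpha$ reduced to its fact in $\alpha$.

**Lemma 9.** *Given a blocked $E$, one witness, and a consistent set $\alpha$ of bounded size within the blocks of $W(E)$, we can compute $W(E^\alpha)$, with witnesses, in polynomial time.*

**Proof.** We use induction on $|\alpha|$. Lemma 8 handles $\alpha=\emptyset$.

Suppose $\alpha$ and $W(E^\alpha)$ are nonempty. We claim that $W(E^\alpha)$ includes a block meeting $\alpha$. Otherwise, by Lemma 8, its blocks are blocked already in $E$. But every blocked set of blocks of $E$ includes $W(E)$, and hence the blocks of $\alpha$. This proves the claim.

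For $A\in\alpha$, the block of $A$ has the same witnesses in $E^\alpha$ as in $E^{\alpha-A}$. So compute $W(E^{\alpha-A})$ for each $A\in\alpha$. If one of these sets includes the block of $A$, apply Lemma 8 to $E^\alpha$ with the witness found. Otherwise $W(E^\alpha)$ is empty. □

**Proof of Theorem 3.** Insert the blocks one at a time, maintaining an independent repair $\mathbf s$. When a new block arrives, let $E$ consist of $\mathbf s$ and one of its facts. If $E$ is independent, continue with the next block.

Otherwise, $E$ is blocked and has a known witness, and its blocks outside $W(E)$ are singletons. We enlarge $E$ while keeping these properties. If $E$ contains all blocks of $W(E)$ in full, the input is blocked by Lemma 8. If not, take a missing fact $A$ of a block $u\in W(E)$. We must decide whether $E+A$ is blocked.

Let $N$ bound the number of facts reachable from a fact within $k$ steps in a consistent database. This is a constant. Consider every consistent $\alpha\subseteq E$ with at most $N$ facts, all in blocks of $W(E)$ other than $u$. Use Lemma 9 to find a witness $\mathbf w$ for $u$ in $E^\alpha$, if there is one, and test whether $\mathbf w+A$ is independent.

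Suppose $E+A$ has an independent repair $\mathbf t$. Then $A\in\mathbf t$. Let $\alpha$ consist of the facts of $\mathbf t-A$ that lie in blocks of $W(E)$ and are reachable in $\mathbf t$ from $A$ within $k$ steps. Since $\mathbf t-A$ is a witness in $E^\alpha$, the algorithm finds some witness $\mathbf w$.

The repairs $\mathbf w+A$ and $\mathbf t$ agree on $\alpha$ and on all singleton blocks. Hence they have the same facts within $k$ steps of $A$. A circuit of $\mathbf w+A$ would contain $A$, and so would lie among these facts. It would then be a circuit of $\mathbf t$. Therefore the test succeeds.

If some test succeeds, continue with the next block. Otherwise replace $E$ with $E+A$. Old witnesses remain witnesses, so the three properties persist. There are polynomially many steps. □

For the queries $\mathsf C(k)$ and $\mathsf{AC}(k)$ of [17], the forbidden cycles within a repair are pairwise disjoint, so Theorem 3 applies. It also applies to $\{R(\underline x,y,z),R(\underline z,x,y)\}$, whose circuits overlap and which expresses bipartite matching [6].

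### 6.2 The General Algorithm

**Theorem 4.** *If $\mathsf{LINK}(Q)$ is in **P** and $Q$ is mergeable, rigid, and matroidal, then $\mathsf{CERT}(Q)$ is in **P**.*

**Proof.** We may assume that the schema has a keyed name. Given $\mathbf{db}$, form a link structure whose elements are the slots of the unnamed elements of $\mathbf{db}$. For each link fact $E(a_1,\dots,a_m)$, include $E(n_1,\dots,n_m)$ for every choice of slots $n_i$ at $a_i$. By (G2), a labelling is a solution exactly when the link facts of $\mathbf{db}$, with its trees hung, falsify $Q$. We identify each keyed block with its slot.

For each slot $n$, we keep a list $\Delta(n)$ of classes. Initially it contains only the class of the empty tree if $n$ is empty, and all nonfatal classes otherwise. The invariant is:

$$\ell_{\mathbf t}(n)\in\Delta(n)\quad\text{for every falsifying repair }\mathbf t\text{ and every slot }n.$$

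If a list becomes empty, we answer "certain". Otherwise, $\ell(n)$ denotes a $\preceq$-least member of the current list, which exists because $\preceq$ is total. Apply the following two rules exhaustively.

**Rule 1.** Delete a class from $\Delta(n)$ if no solution within the lists uses it at $n$.

**Rule 2.** Delete the class of $T$ from the list of a block if no fact $A$ of that block has $A[\ell]\sqsubseteq T$.

Both preserve the invariant. Indeed, $\ell_{\mathbf t}$ is a solution, and $A[\ell]\sqsubseteq A[\ell_{\mathbf t}]\sqsubseteq\ell_{\mathbf t}(A)$ for each keyed $A\in\mathbf t$.

Next, let $L$ consist of the keyed facts $A$ such that $A[\ell]\sqsubseteq T$ for some $T\equiv\ell(A)$ in the list of their block. By Rule 2, $L$ meets every keyed block. The labelling $\ell$ is valid for $L$. Since $Q$ is matroidal, Theorem 3 applies to the circuits of $L$ under $\ell$. If $L$ has an independent repair, answer "not certain". Otherwise apply the last rule.

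**Rule 3.** Using Theorem 3, find a minimal blocked set $U$ of blocks of $L$. For each $n\in U$, delete from $\Delta(n)$ all classes of the grade of $\ell(n)$. Return to Rules 1 and 2.

Every round deletes a class, so the algorithm runs in polynomial time. Two claims remain.

*Rule 3 preserves the invariant.* Let $\mathbf t$ be a falsifying repair, and write $\mathbf t(n)$ for its fact in block $n$. Suppose

$$U_0=\{n\in U\mid\ell_{\mathbf t}(n)\equiv\ell(n)\}$$

is nonempty. For $n\in U_0$, we have $\mathbf t(n)\in L$.

By minimality, every block of $U$ has a witness within $U$. Among the witnesses for blocks of $U_0$, choose one, $\mathbf s$, that agrees with $\mathbf t$ on as many blocks of $U_0$ as possible. Let $u$ be its missing block, and let $C$ be the unique circuit of $\mathbf s+\mathbf t(u)$.

If $C$ contained a fact $B\notin\mathbf t$ from a block of $U_0$, then $\mathbf s+\mathbf t(u)-B$ would be a better witness. Hence the part $C_0$ of $C$ within $U_0$ is contained in $\mathbf t$. It is nonempty, since it contains $\mathbf t(u)$. Lemma 6(2), with $\ell'=\ell_{\mathbf t}$, shows that $C_0$ is dependent under $\ell_{\mathbf t}$. Then $\mathbf t\models Q$ by Lemma 4(2), a contradiction.

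*The answer "not certain" is correct.* Let $\mathbf r$ be an independent repair of $L$. Call a fact of $L$ *safe* if it belongs to $\mathbf r$ or lies in no circuit of $L$. Every consistent set of safe facts is independent. A tree $T\equiv\ell(n)$ is *good* at a block $n$ if $A[\ell]\sqsubseteq T$ for some safe fact $A$ of that block. At an empty slot, the class of the empty tree counts as good.

Suppose a solution within the lists uses a tree $T\equiv\ell(n)$ that is not good at $n$. Rule 2 gives $A\in L$ with $A[\ell]\sqsubseteq T$. This fact lies in a circuit, so $A[\ell]$ is dangerous, and $A[\ell]\equiv\ell(n)$ by Lemma 6. We *tidy* the solution by replacing each such $T$ with $A[\ell]$. The result is still a solution.

By Rule 1, each slot attains its least grade in some solution within the lists. Merging these solutions by order wishes, and then tidying, gives a solution $b\equiv\ell$ whose trees are all good or dangerous.

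Suppose $b(n)$ is not good. By Rule 1 and the definition of $L$, some solution within the lists is good at $n$. Tidy it to obtain $a\succeq\ell$. Merge $a$ and $b$, using the following knot wishes:

- at $n$, ask for $a(n)$;
- at each $m$ where $a(m)\equiv\ell(m)$ and $a(m)$ is not good, ask for $b(m)$.

Wherever $a\succ\ell$, the order wishes select $b$. So the resulting solution is again $\equiv\ell$, with all trees good or dangerous. It is good at $n$ and wherever $b$ was good.

Repeating this gives a solution that is good everywhere. In each keyed block, select a safe fact witnessing goodness. By Lemma 4(1), the resulting repair satisfies no tree or knot query, and its unfolding is $\sqsubseteq$-below a solution. By Lemma 4(2), it satisfies no link query either. □

**Proof of Theorem 1.** The dichotomy follows from Lemmas 1 and 2, the dichotomy for MMSNP, and Theorems 2 and 4.

For effectiveness, the classes are computable by Lemma 3. Being dangerous, rigid, or matroidal depends only on labelled sets of at most $2k$ facts, and these can be enumerated. The case of $\mathsf{LINK}(Q)$ is decided by the MMSNP classification.

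Mergeability is an MMSNP containment. Mark each element with a unary predicate that records $a(v)$, $b(v)$, and the knot wish at $v$, if any. Unmarked elements carry the empty tree. One sentence says that no element has two marks and that $a$ and $b$ are solutions. The other says that a solution as required by Definition 5 exists. Containment of the first in the second is decidable. □

## 7 Cycle Queries and Surrogate Keys

**Corollary 1.** *Let $q=\{R_1(\underline{x_1},x_2),\dots,R_n(\underline{x_n},x_1)\}$, with $n\ge2$ distinct variables and possibly repeated relation names. If $R_i=R_j$ always implies $R_{i+1}=R_{j+1}$, with cyclic indices, then $\mathsf{CERTAINTY}(q)$ is in **P**. Otherwise it is **coNP**-complete.*

**Proof.** Take $Q=\{q\}$. For each $R$, all $R$-trees are in one class, so only the matroid condition is at issue.

If each name has a unique successor, then in a consistent database each fact of a circuit determines the next one. Distinct circuits are therefore disjoint.

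Otherwise, take $i,j$ with $R_i=R_j$ and $R_{i+1}\ne R_{j+1}$. Glue atom $i$ of one copy of $q$ to atom $j$ of another. The result is consistent, and both copies are circuits. Deleting their common fact leaves no cycle. □

In a *surrogate-key schema*, every attribute has a type, distinct types have disjoint infinite domains, all relations are keyed, and distinct relations have distinct key types. A single keyed relation over one type is a special case.

**Corollary 2.** *Let $q$ be any well-typed union of Boolean conjunctive queries over a surrogate-key schema, with no constant of a key type. On well-typed databases, $\mathsf{CERTAINTY}(q)$ is in **P** or **coNP**-complete, and the classification is effective.*

**Proof.** Call an atom or fact *plain* if no symbol occurs twice in it. For plain graph queries without links, Theorem 1 also holds when the inputs are restricted to plain facts. To see this, restrict all definitions to plain facts, and discard the non-plain residues in the proof of Lemma 2. All other constructions rename, unfold, or glue copies, and none identifies two elements of one fact.

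Encode an atom or fact as follows. Append a new constant, its *tag*, recording which of its positions hold equal symbols. Keep the first occurrence of each symbol, and replace later occurrences with new private symbols.

Let $q'$ be the union of the encodings of all consistent, well-typed queries obtained from a disjunct of $q$ by identifying variables with each other or with constants of $q$. Consistency and the distinct key types give (G2), so $q'$ is a union of plain graph queries. Encoding preserves blocks, and a consistent database satisfies $q$ exactly when its encoding satisfies $q'$.

Conversely, take a plain input for $q'$. A fact whose last entry is not a legal tag for its relation matches no atom, so its block can be deleted. Decode each remaining fact by filling its repeated positions as the tag prescribes. Replace each symbol $a$ at a position of type $\tau$ with $\langle a,\tau\rangle$, unless $a$ is a constant of $q$ of type $\tau$.

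This gives a well-typed database with corresponding blocks. By plainness, each decoded fact has exactly the equalities recorded by its tag. Hence a repair satisfies $q'$ exactly when its decoding satisfies $q$. The two problems are thus polynomial-time equivalent. □

## 8 Discussion

Without self-joins, weak attack cycles never cause intractability [11]. For unions of graph queries, three further conditions govern them. Their occurrences must satisfy circuit elimination, they must be rigid with respect to trees, and their choices must merge with those imposed by links. What remains is a constraint satisfaction problem.

Theorem 1 does not cover composite keys other than all-key ones, distinct keyed atoms with the same key, or link atoms joined to non-key attributes. In particular, it does not subsume [11] or [15]. The last restriction excludes $\mathsf{AC}(k)$, although Theorem 3 handles that query directly. We have made no attempt to optimize the cost of deciding the criterion.

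## Appendix A Proofs of Section 3

**Proof of Lemma 1.** Call two distinct keyed atoms *convergent* if they share a variable at non-key positions and are not mutually reachable.

Suppose a disjunct has no convergent atoms. Draw an edge from the key of each keyed atom to each of its non-key variables. All predecessors of a variable then lie in one strong component. Consequently, a strong component with several variables has no incoming edge, and every strong component has at most one predecessor component.

Each connected part of this digraph is therefore a tree query or a knot query. By (G3), it meets a link atom only if it is a tree, and only at its root key. So all components of the disjunct are rooted.

Now suppose a disjunct $p$ has convergent atoms $F,G$. Let $p^*$ be obtained by giving each atom its own relation name. We use the following theorem of [10, 11]. For an atom $F$ of a self-join-free query, let $F^+$ be the closure of its key variables under the key dependencies of the other atoms. The atom $F$ *attacks* $G$ if they are joined by a sequence of atoms in which consecutive atoms share a variable outside $F^+$. The attack is *strong* if the dependencies of the query do not imply $\mathrm{key}(F)\to\mathrm{key}(G)$. An attack cycle with a strong attack makes certainty **coNP**-hard.

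By (G1) and (G2), $F^+$ and $G^+$ contain only the respective keys. So $F$ and $G$ attack each other through their shared variable, and at least one of these attacks is strong. Hence $\mathsf{CERTAINTY}(p^*)$ is **coNP**-hard.

We reduce this problem to $\mathsf{CERTAINTY}(q)$. By purification [17, Lemma 1], we may assume that each input fact is an instance $\theta(A)$ of its atom $A$. Restore its original relation name, and replace the value of each variable $x$ with $\langle x,\theta(x)\rangle$. This preserves blocks, by (G2). A repair satisfying $p^*$ becomes one satisfying $p$.

Conversely, suppose $g$ maps a disjunct $p'$ into a transformed repair. Projecting the pairs to their first entries gives a homomorphism $\varphi$ from $p'$ to $p$. Thus $p'=p$ and $\varphi$ is an automorphism. The map $g\varphi^{-1}$ sends each atom to a fact originating from that atom, so the original repair satisfies $p^*$. □

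**Proof of Lemma 2.** Let $k$ bound the size of the disjuncts. For a variable $x$ that is not the key of a head atom of a knot query, let $T_x$ be the possibly empty subtree starting at $x$. The *profile* of a consistent database $B$ records:

- the components that $B$ satisfies;
- the pairs $(T_x,c)$, with $c$ named, such that $T_x$ maps into $B$ with $x$ sent to $c$.

A *residue* of a component is formed as follows. Choose some such variables $x$ that occur at non-key positions, none below another. For each, choose $c$ with $(T_x,c)$ in the profile, delete $T_x$, and substitute $c$ for $x$. Residues are rooted. Let $Q_B$ consist of all residues of the components false in $B$. It is closed under substituting named constants for variables that occur only at non-key positions, which gives property 3.

Let $D$ be consistent and admissible, and share only named constants with $B$. No fact of $B$ points to a fact of $D$, and the link facts of $D$ share no element with $B$. Hence a match of a component in $B\cup D$ has its head, or root, entirely in one of the two parts. If that part is $B$, the whole match lies in $B$. Otherwise, cutting at the topmost variables sent to named constants gives a match of a residue in $D$. Thus:

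(∗) A component false in $B$ holds in $B\cup D$ if and only if one of its residues holds in $D$.

Also, adding $D$ does not change the pairs of the profile.

Call $B$ *saturated* if it falsifies $q$, but satisfies $q$ after a copy of any member of $Q_B$ is added. By (∗), this depends only on the profile. Every profile is realized by a database of bounded size, so the saturated profiles can be computed. The sets $Q_i$ are the corresponding $Q_B$. For saturated $B$, (∗) gives $B\cup D\models q$ if and only if $D\models Q_B$. Adding a copy of $B$ is therefore the reduction required by property 1.

For property 2, let $\mathbf{db}$ be arbitrary. Enumerate the sets $\beta$ that consist, for some repair, of all its facts within $k$ steps of a keyed fact with a named key. These sets have bounded size. Consider each such $\beta$ and each saturated profile, represented by $B$, such that $\beta$ has the same pairs as $B$ and satisfies no component false in $B$.

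Reduce the blocks meeting $\beta$ to their facts in $\beta$. Then replace each named $c$, at key positions and in link facts, with a new unnamed element $c'$. Test whether this admissible database has a repair falsifying $Q_B$.

Let $\mathbf r\supseteq\beta$ be a repair, and let $\mathbf r'$ be its renamed version. We claim that $\mathbf r'\models Q_B$ exactly when $\mathbf r$ satisfies a component false in $B$. In one direction, undo the renaming and supply the deleted subtrees from $\beta$. In the other, a match that sends a key of a knot's head to a named constant lies inside $\beta$, which is excluded. Every other match can be cut as above, sending root keys and link variables to $c'$ instead of $c$.

Hence a successful test gives a repair satisfying only components true in $B$, and this repair falsifies $q$. Conversely, any falsifying repair extends to a saturated $B$, by adding residues as long as $q$ stays false. This process stops, since each addition makes another component true. The test succeeds for this $B$ and the set $\beta$ of that repair. □

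## Appendix B Proofs of Section 4

**Proof of Lemma 3.** Part (1) follows from preservation of $Q$ under homomorphisms. The empty context separates fatal from nonfatal trees. For (2), any context for the whole tree, together with the part outside the subtree, is an indirect context for the subtree.

For (3), let $T$ be nonfatal. Its facts lie on no cycle of $K[T]$, and its inner elements occur in no link fact. So a match in $K[T]$ uses $T$ only through subtrees of the query that map into $T$ at its root. The set of query subtrees that do so determines the class of $T$, and it depends only on the first $k$ levels.

If some context witnesses $T\not\sqsubseteq T'$ or $T\not\preceq T'$, so does its part used by a match in $K[T]$. That part has at most $k$ facts. Hence both preorders are computable. □

**Proof of Lemma 4.** Each unfolding maps homomorphically into $\mathbf r$. A query subtree maps into $\mathbf r$ at a slot exactly when it maps into the unfolding at that slot.

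(1) Induction and Lemma 3(2) give $\ell^{j+1}(A)=A[\ell^j]\sqsubseteq A[\ell]\preceq\ell(A)$. In particular, no unfolding is fatal, so no tree query holds. In a match of a knot query, each hung tree maps into an unfolding, and is therefore $\preceq$ the label. The restriction of that match to the head is active.

(2) The unfoldings are nonfatal, as are the trees $A[\ell_{\mathbf r}]$, because they map into $\mathbf r$. Lemma 3(3) gives the claim about classes. Given an active homomorphism from the head of $p$, replace the hung trees of $p$, one at a time, with the corresponding unfoldings. Each step preserves satisfaction of $Q$, and the result maps into $\mathbf r$. The claim about links follows from the opening observations.

(3) Let $\mathbf r$ be a repair of $X[\ell]$. Starting from $\ell$, replace simultaneously the label of each fact $A\in\mathbf r$ with the tree built from $A$ and the current labels. Do this $k$ times. Exactness preserves all grades, and the result agrees with $\ell_{\mathbf r}$ on the first $k$ levels. Thus $\ell_{\mathbf r}\equiv\ell$. Since hung trees lie on no cycle, the claim follows from (1) and (2).

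(4) No fact of $\mathbf r$ points to a fact of $O$, and the link facts of $O$ share no element with $\mathbf r$. So the head or root of a match lies in one part. If that part were $\mathbf r$, the whole match would lie in $\mathbf r$. It therefore lies in $O$, and the match enters $\mathbf r$ only through subtrees at shared elements. These can be matched in the unfoldings instead. The converse holds because the unfoldings map into $\mathbf r$. □

**Proof of Lemma 5.** Among the knot queries with an active homomorphism into $C$, choose $p$ whose head $H$ is minimal in the homomorphism preorder. Let $h$ be the active homomorphism. It is onto because $C$ is a circuit. Under $\ell h$, the identity on $H$ is active.

Suppose $g:H'\to H$ is active under $\ell h$. Then $hg$ is active, so minimality gives a homomorphism $g':H\to H'$. Some power of the endomorphism $gg'$ is idempotent, and so fixes a key variable. By (G2), it fixes that variable's atom. By strong connectivity, it fixes all of $H$. Hence $g$ is onto, and $H$ is a circuit under $\ell h$.

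The labelling $\ell h$ is valid for $H$. Since $h$ is active, it is valid for the hung trees of $p$ as well. By Lemma 4(1), $p$ satisfies no tree query and $\ell_p\preceq\ell h$. Under $\ell_p$, the identity is still active and the proper subsets of $H$ are still independent. So $p$ is essential. □

**Proof of Lemma 6.** (1) Let $\lambda^0$ equal $\ell h$ on the slots of the atoms of $H$, and $\ell_p$ elsewhere. Define $\lambda^{j+1}(F)=F[\lambda^j]$ for $F\in H$, leaving the other slots unchanged. Validity and monotonicity give

$$\ell_p\preceq\lambda^{j+1}\preceq\lambda^j\preceq\ell h.$$

By Lemma 3(3), $\lambda^k\equiv\ell_p$.

Suppose $\lambda^0\not\equiv\ell_p$. Take the last $j$ with $\lambda^j\not\equiv\ell_p$, and an atom $F$ with $\lambda^j(F)\succ\ell_p(F)$. Raise $\ell_p$ to $\lambda^j(F)$ at this one slot. The result is valid for $H-F$, because $\lambda^{j+1}\equiv\ell_p$. Under it, $H-F$ is independent, because $H$ is a circuit under $\ell h$. As $|H|\ge2$, this is a leak, a contradiction.

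Thus $\ell_p(F)\equiv\ell(h(F))$ for all $F\in H$. Exactness follows from validity and

$$h(F)[\ell]=F[\ell h]\succeq F[\ell_p]\equiv\ell(h(F)).$$

(2) If $C_0=C$, the claim follows by monotonicity. Otherwise, let $S$ consist of the atoms of $H$ that $h$ maps outside $C_0$. It is nonempty and proper. Let $\lambda$ equal $\ell'h$ on the slots of $S$, and $\ell_p$ elsewhere.

By (1), $\lambda\succ\ell_p$ on the slots of $S$. Also $\lambda\preceq\ell'h$, so for $F\in H-S$,

$$F[\lambda]\preceq h(F)[\ell']\preceq\ell'(h(F))\equiv\lambda(F).$$

Since there is no leak, $H-S$ is dependent under $\lambda$, and hence under $\ell'h$. Its image $C_0$ is therefore dependent under $\ell'$. □
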